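\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\bs}{b_{\mathrm{soft}}}
\newcommand{\bb}{b_{\mathrm{box}}}

\begin{document}
\title[Kinetic annealing with state-dependent noise and friction]{On the convergence of kinetic simulated annealing with state-dependent noise and friction}
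\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\cite{C20} carries the state-dependent noise of \cite{FQG97} over to kinetic simulated annealing by modifying the force. We classify the possible modifications. Let the force, the friction and the temperature be multiplied by smooth functions of the potential and kinetic energies, bounded above and below. We prove that the algorithm can minimize every Morse function if and only if heat divided by temperature is an exact differential. In particular, a non-constant temperature factor depending only on the target function $U$, which is always safe without momentum, is never safe with momentum. Every safe scheme obeys Catoni's polynomial lower bound for a modified landscape, and for $U$ itself if the scheme does not evaluate $U$.

We then break this bound with a friction that vanishes below a speed limit. The resulting kinetic diffusion is Markov, has bounded coefficients and uses only $\nabla U$. Under the \emph{linear} cooling schedule $E(1-t/T)$, it fails with probability at most $\exp(-T^{\kappa})$ on every Morse landscape with critical height less than $E$. This condition on $E$ is sharp.
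\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Simulated annealing searches for the minimum $U_{min}$ of a function $U$ by running a noisy descent while a temperature $\epsilon_t$ is lowered. Its overdamped form (SA) is
\[
d\mathcal Z_t=-\nabla U(\mathcal Z_t)\,dt+\sqrt{2\epsilon_t}\,dB_t,
\]
and its kinetic form (KSA), with friction $\gamma$, is
\[
dX_t=Y_t\,dt,\qquad dY_t=-\nabla U(X_t)\,dt-\gamma Y_t\,dt+\sqrt{2\gamma\epsilon_t}\,dB_t .
\]
Both converge under $\epsilon_t=E/\ln t$ when $E$ exceeds the critical height of $U$, and faster cooling can trap them \citep{H88,HKS89,M18,JM21}. Later results on discretizations and on dynamics with more auxiliary variables also concern slow cooling \citep{CKP20,HTW22,WZ26}. On a finite state space, \cite{C92} showed that even a schedule tailored to a horizon $T$ fails with a probability that is polynomial in $1/T$. The exponent depends on $U$ and can be arbitrarily small.

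\cite{FQG97} improve SA by letting the temperature depend on $U$. Without momentum, any temperature of the form $\epsilon\theta(U)$ is safe. Indeed the invariant density is proportional to $\theta(U)^{-1}e^{-\Phi(U)/\epsilon}$ with $\Phi'=1/\theta$, so $U$ is in effect replaced by $\Phi\circ U$, as in the energy transformation method of \cite{C98}. In his improved kinetic simulated annealing (IKSA), \cite{C20} keeps the noise of KSA and modifies the force instead. This lowers the critical height. It requires values of $U$ and a threshold $c$, which he proposes to tie to the running minimum, and the cooling is still logarithmic.

Two questions follow. Which state-dependent versions of KSA find the global minimum? And can momentum itself accelerate annealing, with no values of $U$ and no threshold? Our answers are as follows.

\begin{enumerate}
\item \textbf{A necessary and sufficient condition for convergence.}
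Theorem \ref{thm:1} shows that a state-dependent KSA works on all landscapes exactly when it satisfies the Clausius relation of thermodynamics. Otherwise there is a landscape on which every cooling schedule fails, and on which slow cooling converges to a wrong minimum.

\item \textbf{No convergent scheme in this class beats landscape modification.}
Theorem \ref{thm:2} gives Catoni's lower bound for a modified landscape $\Phi\circ U$. If the scheme does not evaluate $U$, then $\Phi$ is linear.

\item \textbf{Linear cooling with a speed limit.}
Theorem \ref{thm:3} shows that this obstruction disappears when the friction may vanish and the noise conserves energy. The kinetic energy then does the work of the running minimum, and the failure probability decays faster than every power of $T$. To our knowledge, no Langevin-type annealing that sees $U$ only through the force $-\nabla U$ was known to achieve this.
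\end{enumerate}

Several of the ideas have precedents. A position-dependent temperature is known in physics to drive currents and to change the relative stability of wells \citep{B87,L88,BB98}. Those effects already occur without inertia, whereas the failure in Theorem \ref{thm:1} is caused by inertia. Explicit stationary densities for energy-dependent damping are classical \citep{CM82}, so the substance of Theorem \ref{thm:1} is necessity. Capping an energy reservoir is the idea behind the bounded demon heuristic of \cite{WD98}, which builds on \cite{Cr83} and is close to the record-to-record travel of \cite{D93}. Energy-conserving changes of direction are used for optimization by \cite{DS22}. We know of no theorem like Theorem \ref{thm:3} for these methods. Fast rates are known for algorithms that use values of $U$, and in some cases $U_{min}$ \citep{C98,ERY22,ERY23,BM24}; see also the restart method of \cite{KM26}.

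\subsection{Notations}

The dimension $d\geq1$ is fixed. A \emph{landscape} is a smooth Morse function $U$ on a flat torus $(\R/\ell\mathbb Z)^d$ of any size $\ell$. For a non-global local minimizer $z$, let $s(z)>U(z)$ be the infimum, over paths from $z$ to $\{U<U(z)\}$, of the maximum of $U$ along the path. The critical height is
\[
E_*=\max_z\,\big(s(z)-U(z)\big),
\]
with $E_*=0$ if there is no such $z$. This is the constant of \cite{H88}. It agrees with the one in \cite{C20} when the global minimizer is unique.

A \emph{cooling schedule} is a positive, non-increasing, right-continuous function $\epsilon_t$ that tends to $0$. We write $Z_t=(X_t,Y_t)$ and $K_t=|Y_t|^2/2$, and $(\cF_t)$ is the filtration. A function $G(u,k)$ is also regarded as a function of $(x,y)$, through $u=U(x)$ and $k=|y|^2/2$. Its partial derivatives are $G_u$ and $G_k$. Constants $C$ may change from line to line.

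\subsection{Overview of the main results}

\begin{assumption}\label{ass}
The functions $F,\gamma,\theta:\R\times[0,\infty)\to(0,\infty)$ of $(u,k)$ are smooth, bounded and bounded away from zero, and $\gamma_k$ is bounded.
\end{assumption}

We call $(F,\gamma,\theta)$ a \emph{scheme}. Its dynamics, with coefficients evaluated at $(U(X_t),K_t)$, is
\begin{equation}\label{eq:scheme}
\begin{aligned}
dX_t&=Y_t\,dt,\\
dY_t&=-F\,\nabla U(X_t)\,dt-(\gamma-\epsilon_t\theta\gamma_k)\,Y_t\,dt+\sqrt{2\epsilon_t\gamma\theta}\,dB_t .
\end{aligned}
\end{equation}
The local temperature is $\epsilon_t\theta$. The term in $\gamma_k$ is the usual It\^o correction for a friction that depends on the speed. The scheme is \emph{consistent} if, for every landscape and every initial law, some cooling schedule makes $U(X_t)\to U_{min}$ in probability.

\begin{theorem}[Classification]\label{thm:1}
Under Assumption \ref{ass}, the scheme is consistent if and only if
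\begin{equation}\label{eq:clausius}
\partial_u\Big(\frac1\theta\Big)=\partial_k\Big(\frac F\theta\Big),
\qquad\text{that is,}\qquad \frac{dk+F\,du}{\theta}\ \text{ is exact.}
\end{equation}
If \eqref{eq:clausius} fails, there are a landscape, a non-global local minimizer $x_1$ and a constant $E_0$ such that, for every initial law, every cooling schedule and every $\delta>0$,
\[
\liminf_{t\to\infty}\Pb(|X_t-x_1|<\delta)>0 .
\]
If $\epsilon_t\geq E_0/\ln t$ for large $t$, this probability tends to $1$.
\end{theorem}

Here $dk+F\,du$ is the heat received from the friction and the noise, so \eqref{eq:clausius} is the Clausius relation. It does not involve $\gamma$. For $\theta=1$ it says that $F$ depends only on $u$, which is landscape modification. For $F=1$ it says that $\theta$ depends only on the \emph{total} energy $u+k$. The most direct way to add momentum to state-dependent noise is therefore wrong, and it can be wrong by any amount.

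\begin{corollary}\label{cor}
Let $F=1$ and let $\theta=\theta(u)$ be non-decreasing and non-constant. For every $\Delta>0$, the landscape in Theorem \ref{thm:1} can be chosen with $U(x_1)=U_{min}+\Delta$.
\end{corollary}

For any scheme we define
\[
\Phi(u)=\int_0^u\frac{F(v,0)}{\theta(v,0)}\,dv,\qquad \Psi(u,k)=\int_0^k\frac{dk'}{\theta(u,k')} .
\]
Under \eqref{eq:clausius}, the function $W=\Phi(u)-\Phi(U_{min})+\Psi(u,k)$ satisfies $W_u=F/\theta$ and $W_k=1/\theta$. We then put $\mu_\epsilon=\theta^{-1}e^{-W/\epsilon}\,dx\,dy$ and let $\pi_\epsilon$ be its normalization.

\begin{theorem}[Lower bound for consistent schemes]\label{thm:2}
Suppose that Assumption \ref{ass} and \eqref{eq:clausius} hold. Let $z$ be a non-global local minimizer of a landscape $U$, fix $\epsilon_0>0$ and start from $\pi_{\epsilon_0}$. As $T\to\infty$, uniformly over non-increasing $\epsilon:[0,T]\to(0,\epsilon_0]$,
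\[
\Pb\big(U(X_T)\geq U(z)\big)\geq T^{-\alpha-o(1)},\qquad
\alpha=\frac{\Phi(U(z))-\Phi(U_{min})}{\Phi(s(z))-\Phi(U(z))} .
\]
\end{theorem}

The smallest $\alpha$ is the optimal exponent of \cite{C92} for $\Phi\circ U$. If $F$ and $\theta$ do not depend on $u$, then $\Phi$ is linear. In that case no consistent choice of speed-dependent force, friction and noise improves on the classical exponent.

Our last result leaves Assumption \ref{ass}. Let $d\geq2$ and let $f:\R\to[0,\infty)$ be smooth and non-decreasing, with $f(r)=0$ exactly when $r\leq0$. For $E>0$ and a horizon $T$, the \emph{speed-limited kinetic simulated annealing} (SKSA) is
\begin{equation}\label{eq:sksa}
\begin{aligned}
dX_t&=Y_t\,dt,\qquad\qquad \epsilon_t=E\,(1-t/T),\qquad 0\leq t\leq T,\\
dY_t&=-\nabla U(X_t)\,dt-f(K_t-\epsilon_t)\,Y_t\,dt+\frac ET\,\frac{Y_t}{|Y_t|^2}\,dt+\sum_{i<j}R_{ij}Y_t\circ dB^{ij}_t .
\end{aligned}
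\end{equation}
Here $R_{ij}=e_ie_j^{\top}-e_je_i^{\top}$, the $B^{ij}$ are independent Brownian motions and $\circ$ is the Stratonovich integral. The friction acts only when the kinetic energy exceeds $\epsilon_t$. The third term supplies energy at the small rate $E/T$, and the noise only turns the velocity. The process starts at any position, with any velocity such that $K_0=E$. Along its trajectories all coefficients are bounded uniformly in $T\geq1$, so no acceleration of time is hidden in \eqref{eq:sksa}.

\begin{theorem}[Convergence of SKSA]\label{thm:3}
Let $U$ be a landscape in dimension $d\geq2$.
\begin{enumerate}
\item If $E>E_*$, then for every $\delta>0$ there is $\kappa>0$ such that, for all large $T$ and uniformly in the starting point,
\[
\Pb\big(U(X_T)>U_{min}+\delta\big)\leq\exp(-T^{\kappa}).
\]
\item If $X_0=z$ is a non-global local minimizer with $s(z)-U(z)>E$, then $\Pb(U(X_T)<U(z))\leq\exp(-T^\kappa)$ for some $\kappa>0$ and all large $T$.
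\end{enumerate}
\end{theorem}

SKSA thus needs the same prior information as classical annealing, namely an upper bound $E$ on $E_*$. The schedule $E/\ln t$ is replaced by $E(1-t/T)$.

\begin{rk}
Theorems \ref{thm:1} and \ref{thm:2} concern profiles $F,\gamma,\theta$ that do not depend on $\epsilon$. They cover the temperature $\epsilon(1+f(U-c))$ for bounded $f$. They do not cover the additive temperature $\epsilon+f(U-c)$ of \cite{FQG97}, or the corresponding force in IKSA, whose profiles degenerate above $c$ as $\epsilon\to0$. In Theorem \ref{thm:3} the constants depend on $U,d,f,E$ and $\delta$. That theorem is about the final position of a Markov diffusion. We do not claim a lower oracle complexity than a random search that stores its best point.
\end{rk}

\subsection{Organization of the paper}

Section \ref{sec:1} proves Theorem \ref{thm:1} and Corollary \ref{cor}, and Section \ref{sec:2} proves Theorem \ref{thm:2}. Section \ref{sec:3} treats SKSA and can be read independently.

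\section{Proof of Theorem \ref{thm:1}}\label{sec:1}

Sufficiency comes from an explicit invariant measure. For necessity we compare two wells of equal depth. A particle leaves a wide, soft well by creeping up its side, and a well with steep walls by gathering speed on its floor. The two costs agree only under \eqref{eq:clausius}.

The generator of \eqref{eq:scheme} at temperature $\epsilon$ is
\[
L_\epsilon g=\cA g+\epsilon\theta\dv_y(\gamma\nabla_yg),\qquad \cA=y\cdot\nabla_x-(F\nabla U+\gamma y)\cdot\nabla_y .
\]
We call the flow of $\cA$ the \emph{free flow}, and we put $\cH S=\cA S+\gamma\theta|\nabla_yS|^2$. For smooth $S(x,y)$ and $G(u,k)$, direct computation gives
\begin{align}
L_{\epsilon'}e^{S/\epsilon}&\leq e^{S/\epsilon}\big(\epsilon^{-1}\cH S+\theta\,|\dv_y(\gamma\nabla_yS)|\big)\qquad(0<\epsilon'\leq\epsilon),\label{eq:exp}\\
\cA G&=(G_u-FG_k)\,y\cdot\nabla U-\gamma G_k|y|^2 .\label{eq:AG}
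\end{align}

\subsection{The invariant measure}

\begin{proposition}\label{prop:suff}
Under \eqref{eq:clausius}, $\pi_\epsilon$ is invariant for $L_\epsilon$ and the scheme is consistent.
\end{proposition}

\begin{proof}
The coefficients are smooth with linear growth, so there is no explosion. The measure $\mu_\epsilon$ is finite because $W\geq k/\sup\theta$. Since $W_k=1/\theta$,
\[
L_\epsilon g=(y\cdot\nabla_x-F\nabla U\cdot\nabla_y)g+\epsilon\theta e^{W/\epsilon}\dv_y\big(\gamma e^{-W/\epsilon}\nabla_yg\big).
\]
For $g\in C_c^\infty$, the second term has zero integral against $\mu_\epsilon$. So does the first: the density $\mu$ of $\mu_\epsilon$ satisfies $\mu=-\epsilon\partial_ke^{-W/\epsilon}$ and $F\mu=-\epsilon\partial_ue^{-W/\epsilon}$, whence
\[
\dv_x(y\mu)-\dv_y(F\mu\nabla U)=(y\cdot\nabla U)\big(\partial_u\mu-\partial_k(F\mu)\big)=0 .
\]
For a well-posed martingale problem, this infinitesimal invariance implies invariance \citep[Theorem 4.9.17]{EK86}.

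At fixed $\epsilon$, H\"ormander's condition holds and any state can be steered to any other. The process is therefore strong Feller and irreducible. By Doob's theorem \citep[see][]{KS15}, its law converges to $\pi_\epsilon$ in total variation from any initial law.

By Laplace's method, $W\to0$ in $\pi_\epsilon$-probability as $\epsilon\to0$, and hence $U\to U_{min}$. The density of $\pi_{1/(n+1)}$ with respect to $\pi_{1/n}$ is proportional to $e^{-W}\leq1$, so $\|\pi_{1/(n+1)}-\pi_{1/n}\|_{TV}\to0$. Take $\epsilon_t=1/n$ on $[t_n,t_{n+1})$, with $t_{n+1}\geq t_n+1$ so large that the law of $Z_{t_{n+1}}$ is within $1/n$ of $\pi_{1/n}$. Throughout the next interval the law of $Z_t$ is then within $o(1)$ of $\pi_{1/(n+1)}$.
\end{proof}

\subsection{Two barrier functions}

Starting at $(u,k)$, solve $du/dk=-1/F$ down to $k=0$, and call the final value $\lambda(u,k)$. It is the height that the particle can reach without friction. The function $\lambda$ is smooth, $\lambda-u$ is comparable to $k$, and $\lambda_u=F\lambda_k>0$. By \eqref{eq:AG},
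\begin{equation}\label{eq:lambda}
\cA\lambda=-\gamma\lambda_k|y|^2 .
\end{equation}
For $a\leq s$, let $k(a,s)$ be the solution of $\lambda(a,k)=s$, and put
\[
\bs(a,s)=\Phi(s)-\Phi(a),\qquad \bb(a,s)=\Psi\big(a,k(a,s)\big).
\]

\begin{lemma}\label{lem:equal}
If $\bs(a,s)=\bb(a,s)$ for all $a<s$, then \eqref{eq:clausius} holds.
\end{lemma}

\begin{proof}
The hypothesis says that $G=\Phi(u)+\Psi(u,k)$ equals $\Phi(\lambda(u,k))$. The first expression gives $G_k=1/\theta$. The second gives $G_u=FG_k=F/\theta$.
\end{proof}

\subsection{Soft wells and box wells}

An \emph{$(a,s)$-well} of radius $R$ is a smooth function $U(x)=\phi(|x|)$ on $\R^d$ with $\phi(0)=a$, $\phi''(0)>0$, $\phi'>0$ on $(0,R)$ and $\phi=s$ on $[R,\infty)$. A \emph{rest point} is a state $(x,0)$ with $\nabla U(x)=0$.

For a $C^1$, piecewise $C^2$ path $x(t)$, with state $(x,\dot x)$, the \emph{control} is $v=\ddot x+F\nabla U+\gamma\dot x$. The \emph{cost} is the action $\int|v|^2/(4\gamma\theta)\,dt$ of \cite{FW12}. Put $q=\gamma|y|^2/\theta$. We use two facts.
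\begin{itemize}
\item[(P1)] Two states close enough to the same rest point can be joined at arbitrarily small cost. Use cubic interpolation over a unit of time.
\item[(P2)] The time reversal of a free trajectory costs $\int q\,dt$. Indeed the coefficients are even in $y$, so its control is $2\gamma\dot x$.
\end{itemize}

\begin{lemma}\label{lem:wells}
Let $a<s$ and $\eta>0$, and let $b$ be either $\bs(a,s)$ or $\bb(a,s)$. There is an $(a,s)$-well, of some radius $R$, with the following properties.
\begin{enumerate}
\item[(i)] Some path of cost less than $b+\eta$ joins $(0,0)$ to a rest point with $|x|=R$.
\item[(ii)] There are a bounded open set $D\ni(0,0)$ with $\overline D\subset\{|x|<R\}$ and a smooth function $S$ on $\overline D$ such that
\[
S(0,0)=0,\qquad S>b-\eta\ \text{ on }\partial D,\qquad \cH S<0\ \text{ on }\overline D\setminus\{(0,0)\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
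Let $\beta>0$ be small. In each case we construct a well, a set $D$, a smooth function $V$ and a function $\varrho\geq0$ that is positive for $0<|x|<R$. They will satisfy $V(0,0)=0$, $V=b+O(\beta)$ on $\partial D$, and
\begin{equation}\label{eq:V}
\cA V\leq-(1-2\beta)q-2\varrho,\qquad \gamma\theta|\nabla_yV|^2\leq(1+4\beta)q+\varrho\qquad\text{on }\overline D .
\end{equation}
Then $S=(1-6\beta)V$ satisfies $\cH S\leq-(1-6\beta)(24\beta^2q+\varrho)$, which gives (ii). The cross terms added below are the usual correctors of hypocoercivity.

\emph{The soft well.} Fix an $(a,s)$-well $U_1$ and set
\[
U(x)=U_1(x/n),\qquad G=\Phi(u)-\Phi(a)+\Psi(u,k),\qquad D=\{G<b-\beta\}.
\]
We work on $\overline D\cup\{\lambda<s\}$, where $|y|$ is bounded independently of $n$. We have $G_k=1/\theta$, and $G_u-FG_k$ vanishes at $k=0$. So \eqref{eq:AG} gives $\cA G\leq C|y|^3/n-q\leq-(1-\beta)q$ for large $n$. Fix such an $n$ and let $V=G+\nu\,y\cdot\nabla U$. Then
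\[
\cA(y\cdot\nabla U)=y\cdot\nabla^2U\,y-\gamma\,y\cdot\nabla U-F|\nabla U|^2,\qquad \nabla_yV=y/\theta+\nu\nabla U .
\]
Take $\varrho=C_\beta\nu^2|\nabla U|^2$ with $C_\beta$ large. For small $\nu$, Young's inequality gives the second bound in \eqref{eq:V} and
\[
\cA V\leq-(1-2\beta)q+\varrho-\nu F|\nabla U|^2 .
\]
For small $\nu$ we also have $\nu F|\nabla U|^2\geq3\varrho$. Thus \eqref{eq:V} holds on $\overline D\cup\{\lambda<s\}$.

\emph{The box well.} Let $G=\bb(a,\lambda(u,k))$ on the compact set $\{u\geq a,\ \lambda\leq s\}$. Then $G_u=FG_k$ and $G(a,k)=\Psi(a,k)$. Hence there is $\beta_1>0$ such that $|\theta G_k-1|\leq\beta$ for $u\leq a+\beta_1$. Choose a smooth $\chi$ that is the identity on $(-\infty,s-\beta]$, has $\chi'>0$ on $(-\infty,s)$ and equals $s$ on $[s,\infty)$. Set
\[
U(x)=\chi\big(a+\tfrac14\beta_1|x|^2+|x|^{2n}\big),\qquad D=\{\lambda<s-\beta\},\qquad V=G+\nu\,x\cdot y .
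\]
For large $n$ we have $R^2\leq2$. Let $\mathbf 1$ be the indicator of $\{U>a+\beta_1\}$. On $\overline D$,
\begin{equation}\label{eq:virial}
x\cdot\nabla U=\tfrac12\beta_1|x|^2+2n|x|^{2n}\geq\tfrac12\beta_1|x|^2+n\beta_1\mathbf 1 .
\end{equation}
Moreover
\[
\cA V=-\theta G_k\,q+\nu\big(|y|^2-\gamma\,x\cdot y-F\,x\cdot\nabla U\big),\qquad \nabla_yV=G_ky+\nu x .
\]
Take $\varrho=C_\beta(\mathbf 1+\nu^2|x|^2)$, with $C_\beta$ large and independent of $\nu$ and $n$. For small $\nu$, Young's inequality gives the second bound in \eqref{eq:V} and
\[
\cA V\leq-(1-2\beta)q+\varrho-\nu F\,x\cdot\nabla U .
\]
By \eqref{eq:virial}, choosing first $\nu$ small and then $n$ large gives $\nu F\,x\cdot\nabla U\geq3\varrho$. This proves \eqref{eq:V}.

\emph{Proof of (i).} Release the particle with zero velocity just inside the sphere $|x|=R$. By \eqref{eq:lambda} and LaSalle's principle, the free trajectory stays in $\{\lambda<s\}$ and tends to $(0,0)$. In the soft well, \eqref{eq:V} gives $\int q\,dt\leq b/(1-2\beta)$. In the box well, \eqref{eq:lambda} shows that the part of the trajectory with $\lambda\geq s-\beta$ contributes $O(\beta)$. The rest lies in $D$ and contributes at most $b+O(\beta)$, by \eqref{eq:V}. Now reverse a long piece of the trajectory by (P2) and attach its two ends by (P1).
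\end{proof}

\subsection{A landscape with two wells}\label{subsec:two}

In this subsection and the next we assume that
\begin{equation}\label{eq:bad}
a_2<a_1<s,\qquad b_i\in\{\bs(a_i,s),\bb(a_i,s)\},\qquad b_1>b_2 .
\end{equation}
The first well is thus the shallower one, but it is harder to leave. Put
\[
\eta=(b_1-b_2)/6,\qquad E_0=b_2+3\eta,\qquad w=b_1-\eta,
\]
so that $w-\eta>E_0$. On a large torus, place the two wells of Lemma \ref{lem:wells} in disjoint closed balls centred at $x_1$ and $x_2$. Extend by the value $s$ on the remaining \emph{plateau}, and call the result $U^0$. Let $D$ and $S$ belong to the first well, and put $D_0=\{z\in D:S(z)<\eta\}$.

\begin{lemma}\label{lem:steer}
There are a landscape $U$ and constants $\bar v,\tau$ with the following properties. It agrees with $U^0$ near the projection of $\overline D$, and $U_{min}=a_2$. For every starting point and every cooling schedule, $\Pb(|Y_t|>\bar v)\to0$ and, for large $t$,
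\begin{equation}\label{eq:enter}
\Pb(Z_{t+\tau}\in D_0\mid\cF_t)\geq e^{-E_0/\epsilon_{t+\tau}}\qquad\text{on }\{|Y_t|\leq\bar v\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $v_0=4(\|\nabla U^0\|_\infty+1)\sup F/\inf\gamma$ and $g=(|y|^2-v_0^2)_+^3$. If $\|\nabla U-\nabla U^0\|_\infty\leq1$ and $\epsilon$ is small, then $L_\epsilon g\leq-(\inf\gamma)g+C\epsilon$. Hence $\E g(Y_t)\to0$, and we may take $\bar v=v_0+1$.

We next show that, for $U^0$, every state can be steered into $D_0$ at cost less than $b_2+2\eta$. By \eqref{eq:lambda}, LaSalle's principle and (P1), it can be steered to a rest point at arbitrarily small cost. That point lies at $x_1$, at $x_2$ or on the plateau. From $x_2$ the plateau is reached at cost less than $b_2+\eta$. A path along the plateau to the rim of the first well, slowed down by a factor $n$, costs $O(1/n)$. From the rim, (P1) and the free flow lead into $D_0$.

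Each of these controls also works for nearby starting states. The open set $D_0$ is invariant under the free flow, since $\cA S\leq0$, so a control can be prolonged by zero. By compactness, finitely many bounded controls on a common interval $[0,\tau]$ serve all states with $|y|\leq\bar v$. They still do so after a $C^1$-small perturbation of $U^0$. For $s'<s$, the critical points of $U^0$ in $\{U^0\leq s'\}$ are non-degenerate. We can therefore choose the perturbation $U$ to be Morse and equal to $U^0$ on this set, with $s'$ close to $s$.

Given $Z_t$, let $\mathbb Q$ be the law on $[t,t+\tau]$ of \eqref{eq:scheme} with the corresponding control $v$ added to the drift. As $t\to\infty$, this process follows the controlled path in probability, uniformly over $|Y_t|\leq\bar v$. Thus $\Gamma=\{Z_{t+\tau}\in D_0\}$ has $\mathbb Q(\Gamma)\to1$. By Girsanov's theorem, the relative entropy of $\mathbb Q$ with respect to the uncontrolled law is
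\[
\mathrm{Ent}=\E_{\mathbb Q}\int_t^{t+\tau}\frac{|v|^2}{4\epsilon_r\gamma\theta}\,dr\leq\frac{b_2+2\eta+o(1)}{\epsilon_{t+\tau}} .
\]
The entropy inequality $\Pb(\Gamma)\geq\exp(-(\mathrm{Ent}+\ln2)/\mathbb Q(\Gamma))$ gives \eqref{eq:enter}.
\end{proof}

\subsection{Convergence to the wrong minimum}

\begin{proposition}\label{prop:wrong}
Under \eqref{eq:bad}, the last two assertions of Theorem \ref{thm:1} hold for the landscape $U$, the point $x_1$ and the constant $E_0$ of Section \ref{subsec:two}.
\end{proposition}

\begin{proof}
By Fatou's lemma we may take a deterministic starting point. Define
\[
Q_t=\mathbf 1_D(Z_t)\,\big(1-e^{(S(Z_t)-w)/\epsilon_t}\big)_+\in[0,1].
\]
We claim that, for large $t$,
\begin{equation}\label{eq:sub}
\E[Q_{t+\tau}\mid\cF_t]\geq Q_t-Ce^{-(w-\eta)/\epsilon_t}.
\end{equation}
This is clear if $Q_t=0$. Otherwise let $g=e^{(S-w)/\epsilon_t}$, and let $\sigma$ be the earlier of $t+\tau$ and the first time after $t$ at which $S=w$. The process stays in $D$ until $\sigma$. By \eqref{eq:exp} and Lemma \ref{lem:wells}(ii), for $r\geq t$ we have $L_{\epsilon_r}g\leq0$ where $S\geq\eta$, and $L_{\epsilon_r}g\leq Ce^{-(w-\eta)/\epsilon_t}$ elsewhere in $D$. Since $\epsilon$ is non-increasing, $Q_{t+\tau}\geq1-g(Z_\sigma)$. Dynkin's formula now gives \eqref{eq:sub}.

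Write $\hat Q_n=Q_{n\tau}$, $p_n=e^{-E_0/\epsilon_{(n+1)\tau}}$ and $r_n=Ce^{-(w-\eta)/\epsilon_{n\tau}}$. Then $r_{n+1}=o(p_n)$. Also $\hat Q_n=1-o(1)$ uniformly on $\{Z_{n\tau}\in D_0\}$.

Suppose that $\sum p_n=\infty$, as is the case when $\epsilon_t\geq E_0/\ln t$. Expand
\[
\hat Q_{n+1}^2=\hat Q_n^2+2\hat Q_n(\hat Q_{n+1}-\hat Q_n)+(\hat Q_{n+1}-\hat Q_n)^2 .
\]
Applying \eqref{eq:sub} to the middle term and Lemma \ref{lem:steer} to the last one yields
\[
\E\hat Q_{n+1}^2\geq\E\hat Q_n^2-2r_n+p_n\big(\E(1-\hat Q_n)^2-o(1)\big).
\]
Since $1-\hat Q_n\geq(1-\hat Q_n^2)/2$, the numbers $m_n=1-\E\hat Q_n^2+2r_n\geq0$ satisfy
\[
m_{n+1}\leq m_n-p_n\big(m_n^2/4-o(1)\big).
\]
Hence $m_n\to0$, and $\Pb(\hat Q_n>0)\to1$.

Suppose that $\sum p_n<\infty$. Then $\sum r_n<\infty$. For a large $n_0$, the event $\{Z_{n_0\tau}\in D_0\}$ has positive probability by Lemma \ref{lem:steer}. Given this event, \eqref{eq:sub} shows that $\hat Q_n$ has mean at least $1/2$ for all $n\geq n_0$. Hence $\liminf\Pb(\hat Q_n>0)>0$.

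Finally, $\hat Q_n>0$ places $Z_{n\tau}$ in the compact set $\{z\in D:S\leq w\}$. There $\cA S<0$ except at $(x_1,0)$, so the free flow converges to $(x_1,0)$ uniformly on this set. As $n\to\infty$, the process follows the free flow in probability on time intervals of fixed length. Both assertions follow.
\end{proof}

\subsection{Wrapping up the proof}

\begin{proof}[Proof of Theorem \ref{thm:1} and Corollary \ref{cor}]
Sufficiency is Proposition \ref{prop:suff}. If \eqref{eq:clausius} fails, Lemma \ref{lem:equal} gives $a_1<s$ with $\bs(a_1,s)\neq\bb(a_1,s)$. Let $b_1$ be the larger of the two. Let $b_2$ be the other function evaluated at $(a_2,s)$, with $a_2$ slightly below $a_1$. By continuity \eqref{eq:bad} holds, and Proposition \ref{prop:wrong} applies.

For the corollary, choose $a_1$ with $\theta(a_1)<\sup\theta$, and let $a_2=a_1-\Delta$. For large $s$,
\[
\bb(a_1,s)=\frac{s-a_1}{\theta(a_1)}>\int_{a_2}^s\frac{du}{\theta(u)}=\bs(a_2,s),
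\]
so \eqref{eq:bad} holds again.
\end{proof}

\section{Proof of Theorem \ref{thm:2}}\label{sec:2}

Put $g=\Phi(U(z))-\Phi(U_{min})$ and $h=\Phi(s(z))-\Phi(U(z))$, so that $\alpha=g/h$. Fix $\eta\in(0,h/2)$ and let $\bar\epsilon=(h-2\eta)/\ln T$, with $T$ so large that $\bar\epsilon\leq\epsilon_0$. It suffices to prove a bound that is uniform over step schedules. A general schedule is a limit of step schedules, the laws of $Z_T$ then converge weakly, and the set $\{U\geq U(z)\}$ is closed.

\subsection{The warm phase}

Let $t^*$ be the first time at which $\epsilon_t\leq\bar\epsilon$, or $T$ if there is none. The measure $\mu_\epsilon$ is invariant at temperature $\epsilon$, and it increases with $\epsilon$ because $W\geq0$. Induction over the steps of the schedule gives
\begin{equation}\label{eq:warm}
\mathrm{Law}(Z_{t^*})\geq M^{-1}\mu_{\bar\epsilon},
\end{equation}
where $M$ is the total mass of $\mu_{\epsilon_0}$.

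\subsection{The cold phase}

Let $\cC$ be the component of $\{U<s(z)\}$ that contains $z$. On $\cC$ we have $U\geq U(z)$. The set $O=\{x\in\cC,\ W<g+h\}$ is bounded, and $W=g+h$ on $\partial O$. Put
\[
V_\epsilon=e^{(W-g-h)/\epsilon},\qquad \nu_\epsilon=\mathbf 1_O\,\theta^{-1}V_\epsilon^{-1}\,dx\,dy=e^{(g+h)/\epsilon}\,\mathbf 1_O\,\mu_\epsilon .
\]
When $\epsilon$ decreases, $V_\epsilon$ decreases on $O$ and $\nu_\epsilon$ increases.

Start the process at time $t^*$ from the measure $\nu_{\bar\epsilon}$, and kill it when it leaves $O$. By invariance and induction over the steps, the surviving measure at time $t$ is at most $\nu_{\epsilon_t}$. By \eqref{eq:AG} we have $\cH W=0$, so \eqref{eq:exp} gives $L_\epsilon V_\epsilon\leq CV_\epsilon$ on $O$. Since $V_\epsilon=1$ on $\partial O$, Dynkin's formula bounds the mass killed by time $T$ by
\[
\int V_{\bar\epsilon}\,d\nu_{\bar\epsilon}+C\int_{t^*}^T\!\!\int V_{\epsilon_t}\,d\nu_{\epsilon_t}\,dt\leq(1+CT)\int_O\theta^{-1}\,dx\,dy .
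\]
A neighbourhood of $(z,0)$ shows that the initial mass is at least
\[
C_\eta^{-1}e^{(h-\eta)/\bar\epsilon}=C_\eta^{-1}T^{(h-\eta)/(h-2\eta)} .
\]
This grows faster than $T$, so at least half of the mass survives for large $T$. By \eqref{eq:warm},
\[
\Pb\big(U(X_T)\geq U(z)\big)\geq\frac{e^{-(g+h)/\bar\epsil}}{2M}\,\nu_{\bar\epsilon}(O)\geq\frac{1}{2MC_\eta}\,T^{-(g+\eta)/(h-2\eta)} .
\]
As $\eta$ is arbitrary, the theorem follows. \qed

\section{A speed-limited algorithm (SKSA) and its convergence}\label{sec:3}

In this section, constants may depend on $U,d,f,E$ and on parameters that have been fixed. They never depend on $T\geq1$ or on the starting point. Let $L$ bound $\nabla^2U$, and let $\cV$ be the finite set of critical values of $U$. Define
\[
\cE_t=U(X_t)+K_t,\qquad c_t=\cE_t-\epsilon_t,\qquad A_t=\int_0^t2K_r\,f(K_r-\epsilon_r)\,dr .
\]
These are the total energy, the \emph{threshold} and the dissipated energy. The noise preserves $|Y|$, so
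\begin{equation}\label{eq:energy}
\cE_t=\cE_0+Et/T-A_t,\qquad c_t=U(X_0)+2Et/T-A_t .
\end{equation}
Since $K_t-\epsilon_t=c_t-U(X_t)$, the friction acts exactly when $U(X_t)<c_t$. The threshold is therefore a running minimum with a slow upward leak. It plays the part of the adaptive parameter of \cite{C20}, although the algorithm never computes it.

By \eqref{eq:energy}, $A_T\leq C$ and $|Y_t|\leq\bar v$ for some constants $C$ and $\bar v$. With $\omega_t=Y_t/|Y_t|$,
\begin{equation}\label{eq:polar}
\begin{aligned}
\frac{d|Y|}{dt}&=-\omega\cdot\nabla U+\frac{E}{T|Y|}-f(K-\epsilon)\,|Y|,\\
d\omega&=-\frac{(I-\omega\omega^\top)\nabla U}{|Y|}\,dt+\sum_{i<j}R_{ij}\omega\circ dB^{ij}.
\end{aligned}
\end{equation}
The noise in the second line generates Brownian motion on the sphere, with generator $\frac12\Delta_{S^{d-1}}$. The first line gives $|Y_t|\geq1/(CT)$. Hence \eqref{eq:sksa} is well posed and its coefficients are bounded.

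Let $\cC_t$ be the component of $\{U<\cE_t\}$ that contains $X_t$, and let $m_t=\min_{\cC_t}U\in\cV$. The main estimate says that the threshold cannot stay above $m_t$ for long.

\begin{proposition}\label{prop:key}
For every $\rho\in(0,1)$ there is $\kappa>0$ such that, for large $T$, the following holds with probability at least $1-\exp(-T^\kappa)$. Every interval of length $\rho T$ in $[0,T]$ contains a time $t$ with $c_t<m_t+\rho$.
\end{proposition}

The difficulty is that $\cE_t$ may hover just above a saddle value, so that the deepest point of $\cC_t$ lies behind a very narrow neck.

\subsection{Auxiliary results}

\begin{lemma}\label{lem:acc}
There is $\Lambda\geq\sqrt L$ such that, from any stopping time, the conditional mean time until $|\nabla U(X)|\leq\Lambda|Y|$ or $t=T$ is at most $10$.
\end{lemma}

\begin{proof}
Before that time, put $v=|Y|/|\nabla U|<1/\Lambda$ and $\zeta=\omega\cdot\nabla U/|\nabla U|$. By \eqref{eq:polar}, $\dot v\geq-\zeta-C/\Lambda$. The drift of $\zeta$ is $-(1-\zeta^2)/v-\frac{d-1}2\zeta+O(1/\Lambda)$, and its quadratic variation has rate $1-\zeta^2$. So the drift of $\Xi=v-(1+\zeta)^2$ is at least
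\[
\big[-\zeta+(d-1)\zeta(1+\zeta)-(1-\zeta^2)\big]+2\Lambda(1+\zeta)(1-\zeta^2)-C/\Lambda .
\]
The bracket equals $1$ at $\zeta=-1$ and $2d-3\geq1$ at $\zeta=1$. For large $\Lambda$ the whole expression is therefore at least $1/2$ on $[-1,1]$. Since $-4\leq\Xi\leq1$, optional stopping gives the claim.
\end{proof}

Given an energy $h$, let $r(x)=\sqrt{2(h-U(x))}$ be the corresponding speed. Call $x$ \emph{$\Lambda$-free} if $U(x)<h$ and $|\nabla U(x)|\leq\Lambda r(x)$. A curve is $\Lambda$-free if all its points are. Its \emph{duration} is $\int|dx|/r(x)$.

\begin{lemma}\label{lem:geo}
Let $\Lambda\geq\sqrt L$. There is $C$ such that the following holds whenever $0<w\leq1/2$ and $\dist(h,\cV)\geq w$. Every $\Lambda$-free point has $r^2\geq w/C$. It is joined to every critical point in its component of $\{U<h\}$ by a $\Lambda$-free curve of duration at most $C\ln(1/w)$.
\end{lemma}

\begin{proof}
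Let $\mathrm{Cr}$ be the set of critical points. As $U$ is Morse,
\begin{equation}\label{eq:loj}
\dist(U(x),\cV)+\dist(x,\mathrm{Cr})^2\leq C|\nabla U(x)|^2 .
\end{equation}
At a free point, $w\leq r^2/2+\dist(U,\cV)\leq Cr^2$. This is the first claim.

For $p\in\mathrm{Cr}$, let $B_p$ be the open ball of radius $\beta\sqrt w$ around $p$. Here $\beta$ is so small that the balls are embedded and disjoint, $L\beta^2\leq1$ and $L\beta\leq\Lambda$. If $\overline B_p$ meets $\{U<h\}$, then $U(p)<h+w/2$, and hence $U(p)\leq h-w$. In that case $r^2\geq w$ on $\overline B_p$. So any two of its points are joined by a free segment of duration at most $2\beta$.

Along the gradient flow $\dot x=-\nabla U(x)$,
\[
\frac d{dt}|\nabla U|^2\leq2L|\nabla U|^2\leq\Lambda^2\frac d{dt}r^2 .
\]
A gradient trajectory that starts at a free point therefore stays free, and it accumulates duration at rate at most $\Lambda$. By \eqref{eq:loj}, the total time it spends outside the balls is at most
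\[
C\int_{\min U}^{\max U}\frac{du}{w+\dist(u,\cV)}\leq C\ln(1/w).
\]
Each time it enters a new ball, replace the part up to its last visit to that ball by a segment. This shows that any two points of the trajectory are joined by a free curve of duration at most $C\ln(1/w)$.

Finally, fix a component of $\{U<h\}$. For each critical point $p$ in it, let $O_p$ be the set of points of the component whose forward gradient trajectory meets $B_p$. These sets are open and cover the component, which is connected. So any two of its critical points are linked by a chain of at most $|\mathrm{Cr}|$ critical points in which consecutive sets $O_p$ intersect. Consecutive balls are then met by a common trajectory, which is free from the moment it enters the first of them. The given free point lies in some $O_p$. Concatenating these curves proves the second claim.
\end{proof}

\begin{lemma}\label{lem:follow}
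For all $\Lambda,\rho>0$ there is $p\in(0,1)$ with the following property. Let $\sigma$ be a stopping time, and let $N\geq1$ and $0<w\leq1$ satisfy $EN/T\leq p^2w$ and $\sigma+N/p\leq T$. Suppose that, for the energy $h=\cE_\sigma$, a $\Lambda$-free curve of duration at most $N$ on which $r^2\geq w$ joins $X_\sigma$ to a point $x'$ with $U(x')\leq c_\sigma-\rho$. Then
\[
\Pb\big(A_{\sigma+N/p}-A_\sigma\geq pw\mid\cF_\sigma\big)\geq p^N .
\]
\end{lemma}

\begin{proof}
By the strong Markov property we may treat $\sigma$, $Z_\sigma$ and the curve as deterministic. Let $\sigma^*$ be the first time at which $A-A_\sigma=pw$. For small $p$, \eqref{eq:energy} gives
\begin{equation}\label{eq:frozen}
|\cE_t-h|\leq w/8,\qquad c_t\geq c_\sigma-\rho/4\qquad\text{for }\sigma\leq t\leq\sigma^*\wedge(\sigma+N/p).
\end{equation}
Choose $\beta\in(0,1/5)$ so small that $2\beta\bar v\|\nabla U\|_\infty\leq\rho/4$ and that, for each free $x$, the ball of radius $4\beta r(x)$ around $x$ is embedded and satisfies
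\[
|U-U(x)|\leq r(x)^2/8,\qquad |\nabla U|\leq2\Lambda r(x).
\]
Pick points $x_0=X_\sigma,x_1,\dots,x_n=x'$ along the curve with $|x_{i+1}-x_i|\leq\beta r_i$, where $r_i=r(x_i)$. This can be done with $n\leq1+2N/\beta$. Note that $r_{i+1}\geq r_i/2$.

Suppose that the particle is within $\beta r_i$ of $x_i$, and let $e$ be the unit vector from it towards $x_{i+1}$. As long as it remains within $4\beta r_i$ of $x_i$ and \eqref{eq:frozen} holds, we have $r_i/2\leq|Y|\leq2r_i$. The drift of $\omega$ in \eqref{eq:polar} is then at most $4\Lambda$. With a probability bounded below uniformly in its starting point, spherical Brownian motion stays within $\beta/20$ of $e$ during $[\beta/20,1]$. By Girsanov's theorem the same holds for $\omega$, up to the exit from the ball or $\sigma^*$, with probability at least some $p_0>0$.

On this event the particle moves by at most $\beta r_i/10$ during the first $\beta/20$ units of time. It then needs to cover a distance of at most $2\beta r_i$ in a direction within $\beta/20$ of $e$, which takes time at most $4\beta$. It stays in the ball, and unless $\sigma^*$ comes first it arrives within $\beta r_i/5\leq\beta r_{i+1}$ of $x_{i+1}$.

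Thus, with probability at least $p_0^n$, within time $n$ either $\sigma^*$ occurs or the particle comes within $\beta\bar v$ of $x'$. In the second case $U(X_t)\leq c_\sigma-3\rho/4$ during the next $\beta$ units of time. Until $\sigma^*$ we then have $K_t-\epsilon_t\geq\rho/2$ by \eqref{eq:frozen}, so $\dot A_t\geq\rho f(\rho/2)$. If $p\leq\beta\rho f(\rho/2)$, then $\sigma^*$ occurs in this period. It remains to take $p$ so small that $n+\beta\leq N/p$ and $p_0^n\geq p^N$.
\end{proof}

\begin{lemma}\label{lem:brake}
For every $\rho>0$ there is $C_0$ such that the following holds for large $T$. Let $T^{-1/2}\leq w\leq1/2$ and $\ell=C_0\ln(1/w)$, and let $\sigma\leq T-\ell$ be a stopping time. On the event $\{c_\sigma\geq m_\sigma+\rho,\ \dist(\cE_\sigma,\cV)\geq w\}$,
\[
\Pb\big(A_{\sigma+\ell}-A_\sigma\geq w/C_0\mid\cF_\sigma\big)\geq w^{C_0}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:acc}, with probability at least $1/2$ there is a first time $\sigma'\in[\sigma,\sigma+20]$ at which $X_{\sigma'}$ is $\Lambda$-free for the energy $\cE_{\sigma'}$. If $A$ has increased by $\min(w,\rho)/4$ by then, we are done. Otherwise $\cE$ has stayed within $w/2$ of $\cE_\sigma$. This range contains no critical value, so the components of the sublevel sets and their minima have not changed. Hence $c_{\sigma'}\geq m_{\sigma'}+\rho/2$ and $\dist(\cE_{\sigma'},\cV)\geq w/2$. Lemma \ref{lem:geo} gives a free curve of duration $O(\ln(1/w))$ from $X_{\sigma'}$ to a minimizer of $U$ on $\cC_{\sigma'}$, along which $r^2\geq w/C$. Apply Lemma \ref{lem:follow} to this curve.
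\end{proof}

\subsection{Proof of Proposition \ref{prop:key}}

The set $\cV-\cV$ is finite and contains $0$. So there are $\rho'\in(0,1/2)$ and finitely many closed intervals $J\subset[0,1]$ of positive length with two properties. Every interval of length $\rho$ in $[0,1]$ contains one of them, and
\[
\dist(\epsilon_t,\cV-\cV)\geq2\rho'\qquad\text{for }t\in TJ .
\]
Since $\cE_t-c_t=\epsilon_t$, at each $t\in TJ$ at least one of $\cE_t$ and $c_t$ is at distance at least $\rho'$ from $\cV$. Fix $J$, and call a time $t$ \emph{bad} if $c_t\geq m_t+\rho$. It suffices to bound the probability that all of $TJ$ is bad.

Cut $TJ$ into $n=\lfloor T^{\kappa_1}\rfloor$ equal blocks, where $\kappa_1=1/(C_0+3)$. We claim that there are constants $\xi,p_1>0$ with the following property, for large $T$. Given the past, with probability at least $p_1$, a block either contains a time that is not bad or sees $A$ increase by $\xi$.

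\emph{Step 1: reaching the threshold.} Let $\sigma$ be the first time in the block at which $U(X)\leq c$. Before $\sigma$ there is no friction, so $\cE$ grows linearly at rate $E/T$. Over the first half of the block, this linear function increases by $E|J|/(2n)$. As $\cV$ is finite, the first half contains a subinterval of length $T/(Cn)$ on which it is at distance at least $w=1/(Cn)$ from $\cV$. This subinterval is determined by the past. Cut it into windows of length $C_0\ln(1/w)$.

If a window starts at a bad time before $\sigma$, then by Lemma \ref{lem:brake} the time $\sigma$ falls in this window with conditional probability at least $w^{C_0}$. The number of windows is of order $T/(n\ln n)$, and $w^{C_0}T/(n\ln n)\to\infty$. Hence, with probability at least $1/2$, the first half of the block contains $\sigma$ or a time that is not bad.

\emph{Step 2: dissipating a fixed amount.} Suppose that $\sigma$ lies in the first half and is bad. If $\dist(\cE_\sigma,\cV)\geq\rho'$, apply Lemma \ref{lem:brake} with $w=\rho'$. Otherwise $\dist(c_\sigma,\cV)\geq\rho'$. Follow the gradient flow from $X_\sigma$ until $U\leq c_\sigma-\rho'/2$. Before that point $|\nabla U|$ is bounded below, by \eqref{eq:loj}, so this curve has bounded length. On it $r^2\geq2\epsilon_\sigma\geq4\rho'$. It is therefore $\Lambda'$-free, with bounded duration, for a constant $\Lambda'$, and Lemma \ref{lem:follow} applies. In both cases, with probability bounded below, $A$ increases by a fixed amount in a bounded time. This proves the claim.

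Since $A_T\leq C$, at most $C/\xi$ blocks can see $A$ increase by $\xi$. The probability that all of $TJ$ is bad is thus at most
\[
\Pb\big(\mathrm{Bin}(n,p_1)\leq C/\xi\big)\leq e^{-n/C'}
\]
for large $T$. Any $\kappa<\kappa_1$ gives the proposition. \qed

\subsection{Proof of Theorem \ref{thm:3}}

Let $\rho_1=(1+2E)\rho$. Take $\rho$ so small that $2\rho_1$ is less than the distance between any two distinct critical values. We work on the event of Proposition \ref{prop:key}, and the rest of the argument is deterministic.

\begin{lemma}\label{lem:track}
If $c_{t_1}<m_{t_1}+\rho$, then $c_t\leq m_{t_1}+\rho_1$ for all $t\in[t_1,T]$.
\end{lemma}

\begin{proof}
Put $a=m_{t_1}$. Let $t_2$ be the first time after $t_1$ at which $c=a+2\rho_1$, or $T$ if there is none. We first show that $m_t\leq a$ for $t\in[t_1,t_2]$. Let $t'$ be the last time in $[t_1,t]$ with $U(X_{t'})\leq c_{t'}$, or $t_1$ if there is none. The energy increases on $[t',t]$, so $\cC_{t'}\subset\cC_t$ and $m_t\leq m_{t'}$. Either $t'=t_1$, or $m_{t'}\leq c_{t'}\leq a+2\rho_1$. As $m_{t'}$ and $a$ are critical values, $m_{t'}\leq a$ in both cases.

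For $t\in[t_1,t_2]$, there is now a time $t''\in[t_1,t]$ with $t-t''\leq\rho T$ and $c_{t''}<m_{t''}+\rho\leq a+\rho$. By \eqref{eq:energy}, $c_t\leq a+\rho+2E\rho=a+\rho_1$. Hence $t_2=T$.
\end{proof}

\emph{Proof of (1).} Take $\rho$ so small that also $\rho_1\leq\delta$ and $E(1-\rho)>E_*$. We have $c_t\geq m_t$ for all $t$. Indeed, let $t'$ be the last time in $[0,t]$ with $U(X_{t'})\leq c_{t'}$, which exists because $c_0=U(X_0)$. Then $c_t\geq c_{t'}\geq m_{t'}\geq m_t$.

For $t\leq\rho T$ it follows that $\cE_t\geq m_t+\epsilon_t>m_t+E_*$. If a minimizer $z$ of $U$ on $\cC_t$ were not global, we would have $\cE_t>s(z)$, and $\cC_t$ would contain a lower point. So $m_t=U_{min}$ on $[0,\rho T]$. Proposition \ref{prop:key} gives $t_1\leq\rho T$ with $c_{t_1}<U_{min}+\rho$. By Lemma \ref{lem:track},
\[
U(X_T)\leq\cE_T=c_T\leq U_{min}+\delta .
\]

\emph{Proof of (2).} Take $\rho$ so small that also $U(z)+E+\rho_1<s(z)$. We have $c_0=m_0=U(z)$, so Lemma \ref{lem:track} applies with $t_1=0$. It gives $\cE_t\leq U(z)+\rho_1+E<s(z)$ for all $t$. The particle therefore never leaves the component of $\{U<s(z)\}$ that contains $z$, and on that component $U\geq U(z)$. \qed

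\end{document}
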